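\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\epsilon}

\title{Exact or Stable: The Limits of Borrowing From the Future\\ for Stop-Gradient Value Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning is exact in the tabular setting, but it can fail to converge with nonlinear approximation. Descent on a single-trajectory loss, as in borrowing from the future (BFF), cannot cycle, but the usual losses are biased. We prove that this conflict is unavoidable for stop-gradient algorithms, whose updates combine network gradients with $C^1$ coefficients that depend only on outputs and rewards along finite trajectory segments. We assume regularity: at zero reward, one constant table is a nondegenerate attracting equilibrium on every chain. Every such algorithm that is exact has a cycle in its mean dynamics under some approximator, whatever its number $p$ of outputs, its segment length $k$ and its batch size. For discount $\g$ and $k(1-\g)\le 1/20$, the least worst-case relative bias of a regular algorithm without cycles lies between $\frac15e^{-8p\sqrt{k(1-\g)}}$ and $3e^{-p\sqrt{k(1-\g)}}$. On linear diffusions in dimension at least $2(k+p)$, with time step $\eps$ and $\g=1/(1+\eps)$, a bias independent of $\eps$ remains even when states may be borrowed from the future.
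\end{abstract}

\section{Introduction}

Most value-based methods in reinforcement learning are built in the same way. A network is evaluated along sampled pieces of a trajectory, a loss is formed from its outputs and the rewards, and some occurrences of the outputs are held fixed during differentiation. One would like such a method to return the true value function when the network is a table, and to settle down when it is not. This paper asks whether any method of this form does both.

\paragraph{Background.}
Temporal difference (TD) learning has the first property but not the second \cite{TV}. Bellman residual minimization \cite{Baird} is a gradient method with the right minimizer, but it needs two independent successors of each state. Zhu and Ying \cite{ZY} proposed to manufacture the second successor of $s_0$ as $s_0+(s_2-s_1)$. For smooth dynamics with time step $\eps$, they showed that this changes the objective by $O(\eps^2)$. Their method, borrowing from the future (BFF), was extended to control and to several borrowed steps in \cite{ZIY}. The primal-dual method \cite{Dai} has no tabular bias, but it is not a descent method. One may hope that longer segments, more auxiliary networks or interactions within a batch would close the gap.

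\paragraph{Related work.}
Barnard \cite{Bar} observed that the mean TD update is not a gradient. Tsitsiklis and Van Roy \cite{TV} constructed a spiral approximator on which TD diverges. Brandfonbrener and Bruna \cite{BB} extended the spiral to every chain whose TD matrix has a nonreal eigenvalue, and Ollivier \cite{Oll} proved that TD is a gradient method on reversible chains. These are the closest results. They analyze TD itself, whereas the theorems below hold for a whole class of algorithms.

\paragraph{Contributions.}
We prove three results for regular stop-gradient algorithms, defined in Section~\ref{sec:algo}. First, each one that is exact in the tabular setting has a cycle, even if every output has its own network. Second, for segments up to a twentieth of the horizon $1/(1-\g)$, we determine the least bias of an algorithm without cycles, up to absolute constants in the exponent and the prefactor. Third, on linear diffusions of large enough dimension with $1-\g\approx\eps$, no algorithm without cycles that uses boundedly many outputs and borrowed steps becomes exact as $\eps\to0$.

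\paragraph{Organization.}
Section~\ref{sec:model} gives the models and outlines the argument. Section~\ref{sec:algo} defines the algorithms, and Section~\ref{sec:err} states the results. Section~\ref{sec:ex} works out two examples. Proofs are in the appendices.

\section{Models and key ideas}\label{sec:model}

We study policy evaluation. An instance consists of a Markov chain with transition operator $P$ and stationary law $\mu$, together with a reward function $R$. Its value function is $V=(I-\g P)^{-1}R$, where $0<\g<1$. Norms and inner products of functions are those of $L^2(\mu)$.
\begin{itemize}
\item In the \emph{discrete setting}, the instances are all finite irreducible chains, with arbitrary $R$.
\item In the \emph{continuous setting}, we fix $d$ and $\eps\in(0,1]$ and put $\g=1/(1+\eps)$. The reward is linear on $\R^d$, and
\begin{equation}\label{eq:sde}
s_{j+1}=s_j+\eps\,(\tfrac12Q-I)s_j+\sigma\sqrt\eps\,Z_j,\qquad Z_j\sim\mathrm{Normal}(0,I),
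\end{equation}
where $Q$ is any real matrix with $\|Q\|\le1$. With $M=(1-\eps)I+\eps Q/2$, we take $\sigma\sigma^\top=(I-MM^\top)/\eps$. Then $\mu=\mathrm{Normal}(0,I)$, and the eigenvalues of $\sigma\sigma^\top$ lie in $[3/4,3]$.
\end{itemize}
Equation \eqref{eq:sde} is the dynamics of \cite{ZY}, on $\R^d$ rather than a compact set, with linear drift and constant diffusion. The choice of $\g$ keeps the horizon fixed in physical time.

\subsection{Main ideas and results}

When the reward is zero and the network is constant, the algorithm sees the same data on every chain. Its response to a small reward is therefore a fixed rational expression in $P$ and $P^*$.

The absence of cycles restricts the denominator of this expression. After the networks are ordered and reweighted, the linearized update must be triangular with symmetric diagonal blocks. So the denominator is the determinant of a positive definite matrix built from powers of $P$ and powers of $P^*$.

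The value function has denominator $I-\g P$. We choose families of chains on which its zeros are separated from those of any such determinant. This gives
\begin{itemize}
\item a positive lower bound on the bias for all $p$ and $k$ (Theorem~\ref{thm:exact});
\item matching upper and lower bounds when $k(1-\g)\le1/20$ (Theorem~\ref{thm:law});
\item a lower bound independent of $\eps$ in the continuous setting (Theorem~\ref{thm:smooth}).
\end{itemize}

\subsection{Discussion on related work}

Several methods lie outside our class, and the theorems make no claim about them. The kernel loss \cite{FLL} and model learning use the states themselves in their coefficients. Nonlinear gradient TD \cite{Maei} uses derivatives of the network in its coefficients. Untruncated Monte Carlo uses unbounded segments. Also excluded are target networks obtained by copying parameters, and schemes whose step-size ratios tend to zero.

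The theory of elicitation \cite{FK} asks how many outputs a loss needs in order to determine a statistic. Here the algorithm need not have a loss, and it may couple any number of independent segments.

The tools have classical sources. The small loop in Lemma~\ref{lem:loop} is the Carath\'eodory--Chow construction for non-integrable one-forms. The link between improvement cycles and weighted potentials is in the spirit of \cite{MS}. The use of a Blaschke product is standard in approximation with prescribed poles \cite{Walsh}. Algorithm~\ref{alg:upper} stacks outputs as in fixed-horizon TD \cite{DeA}, and it accelerates them with the symmetric and skew splitting of Concus, Golub and Widlund \cite{CG,Wid}.

\section{Algorithms}\label{sec:algo}

\subsection{Algorithms with nonlinear approximation}

Fix integers $p,k,B\ge1$. The approximator $u(s;\theta)\in\R^p$ has $p$ outputs. They are divided in a fixed way among $m\le p$ networks with disjoint parameters. The value estimate is $\psi(u(s;\theta))$ for a fixed function $\psi:\R^p\to\R$.

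\begin{algo}[General stop-gradient algorithm]\label{alg:gen}
At each step, draw $B$ independent stationary segments $(s^b_0,\dots,s^b_k)$, and let $r$ be the list of their rewards $R(s^b_j)$. Form query points $x_1,\dots,x_L$. In the discrete setting, each is the state at a prescribed position in the batch. In the continuous setting, each is a prescribed linear combination of the states of one segment. Update
\begin{equation}\label{eq:update}
\theta\leftarrow\theta+\tau\sum_{i=1}^L \big(\partial_\theta u(x_i;\theta)\big)^\top g_i\big(u(x_1;\theta),\dots,u(x_L;\theta);r\big).
\end{equation}
The functions $g_i$ and $\psi$ are $C^1$. In the continuous setting their first derivatives grow at most polynomially. All choices may depend on $\g$, $\eps$ and $d$.
\end{algo}

Differentiating a smooth function of the outputs and rewards, with any pattern of stopped gradients, gives an update of this form. Examples are multi-step TD, truncated $\lambda$-returns, the single-sample residual gradient, and the primal-dual method with simultaneous updates. Both BFF algorithms have $p=1$, $k=2$ and query points $s_0$, $s_1$, $s_0+s_2-s_1$.

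\begin{definition}
The \emph{mean dynamics} is the differential equation in which $\dot\theta$ is the expectation of the sum in \eqref{eq:update}. A \emph{cycle} is a solution along which $u(\cdot;\theta(t))$ is periodic and nonconstant, for some instance and some networks that are $C^2$ in their parameters. The algorithm is \emph{stable} if it has no cycle.
\end{definition}

This is a weak requirement. Gradient descent on any loss is stable, since the expected loss strictly decreases while $\theta$ moves.

\subsection{Algorithms in the tabular setting}

In the discrete setting, a \emph{table} is an arbitrary function from states to $\R^p$, parametrized by its values. In the continuous setting, it is an affine function, parametrized by its coefficients. Either class can represent $V$. Let $F(u,R)$ be the right side of the mean dynamics for tables.

\begin{definition}
The algorithm is \emph{regular} if there is $u_*\in\R^p$ such that, on every chain of the setting, the constant table $u_*$ satisfies $F(u_*,0)=0$ and all eigenvalues of $\partial_uF(u_*,0)$ have negative real part. For small $R$, the implicit function theorem then gives an equilibrium $u_R$ near $u_*$. The \emph{bias} is
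\begin{equation}
\delta=\sup_{P}\ \limsup_{R\to0}\ \frac{(1-\g)\,\|\psi\circ u_R-V\|}{\|R\|}.
\end{equation}
The algorithm is \emph{exact} if $\delta=0$.
\end{definition}

The estimate $0$ has bias $1$. Exactness is required only to first order in $R$, which makes the lower bounds stronger.

In the discrete setting, the zero-reward equilibrium is automatically constant if it exists and is unique on every chain. Indeed, the one-state chain gives $u_*$ with $\sum_ig_i(u_*,\dots,u_*;0)=0$, and this constant table is then an equilibrium on every chain.

\subsection{A stable algorithm}

Put $\Gamma=\g^k$ and define $\lambda>0$ by $\cosh\lambda=1/\Gamma$. With $\mathrm{Ch}_p$ the Chebyshev polynomial of degree $p$, let
\[
\pi(y)=\frac{\mathrm{Ch}_p(iy\sinh\lambda)}{\mathrm{Ch}_p(-i\sinh\lambda)},\qquad
\frac{1-\pi(y)}{1+y}=\sum_{j=1}^p\omega_jy^{j-1}.
\]
The polynomial $\pi$ has real coefficients and $\pi(-1)=1$, so the $\omega_j$ are well defined and real.

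\begin{algo}[Stacked outputs]\label{alg:upper}
For a small $\eta>0$, run stochastic gradient descent on
\[
\sum_{j=1}^p\eta^j\Big[\tfrac12u_j(s_0)^2-\tfrac\Gamma2u_j(s_0)u_j(s_k)-\ell_j\Big],
\]
where $\ell_1=u_1(s_0)\sum_{i<k}\g^iR(s_i)$ and $\ell_j=\frac\Gamma2\big[u_j(s_k)u_{j-1}(s_0)-u_j(s_0)u_{j-1}(s_k)\big]$ for $j\ge2$. Use $\psi(u)=\sum_j\omega_ju_j$ if $\sinh(p\lambda)\ge1$, and $\psi=0$ otherwise.
\end{algo}

\section{Error estimates}\label{sec:err}

All results hold for every batch size, every number of query points and every division of the outputs into networks.

\subsection{The structure of a stable algorithm}

Let $\cL$ be the space of mean-zero functions in the discrete setting, and of linear functions in the continuous setting. It is invariant under $P$, and we take the adjoint $P^*$ within $\cL$.

A complex matrix $T$ is \emph{admissible} if it represents, in an orthonormal basis, the restriction of $P$ to a subspace of the complexification of $\cL$ that is invariant under $P$ and $P^*$. Here $P$ is any chain of the setting, with $\mu$ uniform in the discrete case. Write $T^{[j]}=T^j$ for $j\ge0$ and $T^{[j]}=(T^*)^{-j}$ for $j<0$.

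\begin{lemma}\label{lem:resp}
Consider a regular algorithm with bias $\delta<\infty$. There are $C_j\in\R^{p\times p}$ and $n_j,c\in\R^p$ with the following property. For every admissible $T$, put
\[
H(T)=\sum_{|j|\le k}C_j\otimes T^{[j]},\qquad N(T)=\sum_{|j|\le k}n_j\otimes T^{[j]}.
\]
Then the eigenvalues of $H(T)$ have positive real part, and $f(T)=(c^\top\otimes I)H(T)^{-1}N(T)$ satisfies
\begin{equation}\label{eq:resp}
\big\|f(T)-(1-\g)(I-\g T)^{-1}\big\|\le\delta.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:sym}
If the algorithm is also stable, there are $D_j\in\R^{p\times p}$ with $D_{-j}=D_j^\top$ such that, for every admissible $T$, the Hermitian matrix $D(T)=\sum_{|j|\le k}D_j\otimes T^{[j]}$ is positive definite and $\det D(T)=\det H(T)$.
\end{proposition}

\begin{proof}
See Appendices~\ref{app:resp} and~\ref{app:sym}.
\end{proof}

\subsection{Exact algorithms have cycles}

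\begin{theorem}\label{thm:exact}
In the discrete setting, a regular stable stop-gradient algorithm has bias
\[
\delta\ge(1-\g)\,(\g^k/5)^{pk+1}.
\]
In particular, every regular exact stop-gradient algorithm has a cycle.
\end{theorem}

With several networks, we do not claim that the cycle is attracting. With one network, the stochastic iteration itself fails from every starting point.

\begin{corollary}\label{cor:sgd}
In the discrete setting, consider a regular exact algorithm with $m=1$. On the deterministic rotation of $2(k+p)$ states with zero reward, there is a smooth periodic approximator with one parameter for which the following holds. For every $\theta_0$ and all positive step sizes with $\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$, almost surely $\theta_n\to\infty$ and the value estimates do not converge.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:poles}.
\end{proof}

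\subsection{The price of stability}

\begin{theorem}\label{thm:law}
In the discrete setting, assume $k(1-\g)\le1/20$. Every regular stable stop-gradient algorithm has bias
\[
\delta\ge\tfrac15\exp\big(-8p\sqrt{k(1-\g)}\big).
\]
For $\eta$ small enough in terms of $p,k,\g$, Algorithm~\ref{alg:upper} is regular and stable, and its bias satisfies
\[
\delta\le3\exp\big(-p\sqrt{k(1-\g)}\big).
\]
\end{theorem}

In this range of $k$, Theorem~\ref{thm:law} has the following consequences.
\begin{itemize}
\item[-] Up to absolute constants, a regular stable algorithm can reach a bias $\delta\le1/10$ if and only if
\[
p^2k\ \gtrsim\ \frac{\log^2(1/\delta)}{1-\g}.
\]
\item[-] Looking $k$ steps ahead reduces the required number of outputs by a factor of order $\sqrt k$. Interactions within a batch save at most a constant factor.
\end{itemize}

\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
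\end{proof}

\subsection{Smooth dynamics and borrowed states}

\begin{theorem}\label{thm:smooth}
In the continuous setting, let $d\ge2(k+p)$ and $0<\eps\le1$. A regular stable stop-gradient algorithm has bias
\[
\delta\ge\tfrac12\,(4^{-k}/5)^{pk+1}.
\]
\end{theorem}

The constant is not optimized. It does not depend on $\eps$, although the algorithm may. So extrapolation, reweighting and other choices of borrowed states cannot make a regular stable algorithm consistent as $\eps\to0$ while $p$ and $k$ stay bounded.

\begin{proof}
See Appendix~\ref{app:poles}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Continuous state space}

Take \eqref{eq:sde} with $d=1$, $Q=0$ and $R(s)=\eps s$, so that $V(s)=(1+\eps)s/2$. For the approximator $\theta s$, the observed and borrowed residuals are
\[
f_1=\eps s_0+\g\theta\big(s_1-(1+\eps)s_0\big),\qquad f_2=\eps s_0+\g\theta\,(s_2-s_1-\eps s_0).
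\]
The algorithm BFF-gradient of \cite{ZY} solves $\E[f_1\partial_\theta f_2]=0$, and BFF-loss minimizes $\E[f_1f_2]$. Since $\E[s_is_j]=(1-\eps)^{|i-j|}$, their solutions are, respectively,
\[
\theta=1+\eps\qquad\text{and}\qquad\theta=(1+\eps)\frac{4-\eps}{4-2\eps}.
\]
As $\eps\to0$, both return twice the value function. This agrees with the $O(\eps^2)$ bound of \cite{ZY} on the objective, because in this scaling the objective itself has order $\eps^2$.

\subsection{Discrete state space}

The primal-dual method has outputs $(v,y)$ and a step-size ratio $\beta>0$. With $\Pi=\mathrm{diag}(\mu)$ and $A=\Pi(I-\g P)$, its tabular mean dynamics is
\[
\dot v=A^\top y,\qquad \dot y=\beta\big(A(V-v)-\Pi y\big).
\]
The function $|v-V|^2+|y|^2/\beta$ has derivative $-2y^\top\Pi y$, and $A$ is invertible. By LaSalle's principle, the method is regular and exact. Theorem~\ref{thm:exact} shows that it has a cycle for every $\beta$, even when $v$ and $y$ have separate networks.

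\paragraph{Summary.}
BFF-loss is stable and biased, while the primal-dual method is exact and has cycles. Every regular stop-gradient algorithm has one of these two defects. The sharp size of the bias remains open for $k(1-\g)>1/20$ and in the continuous setting.

\appendix

\section{Proof of Lemma~\ref{lem:resp}}\label{app:resp}

For a table $v$, the Euclidean product of its parameters with $F$ is
\[
v\cdot F(u,R)=\sum_i\E\big[v(x_i)^\top g_i(u(x_1),\dots,u(x_L);r)\big].
\]
This is $C^1$ in $(u,R)$; in the continuous setting we use the growth assumption. Its derivative at $(u_*,0)$ in the direction $(w,R)$ is
\begin{equation}\label{eq:lin}
\sum_{i,l}\E\big[v(x_i)^\top(\partial_{u_l}g_i)\,w(x_l)\big]+\sum_{i,b,j}\E\big[v(x_i)^\top(\partial_{r^b_j}g_i)\,R(s^b_j)\big].
\end{equation}
The derivatives of $g_i$ are taken at $(u_*,\dots,u_*;0)$. They are therefore constants that do not depend on the chain.

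For $\chi\in\cL$, each $\chi(x_l)$ is a prescribed linear combination of the values $\chi(s^b_j)$, and so has mean zero. For $\varphi,\chi\in\cL$, stationarity and independence give
\[
\E\big[\varphi(s^b_i)\chi(s^{b'}_j)\big]=\mathbf 1_{b=b'}\,\langle\varphi,P^{[j-i]}\chi\rangle .
\]
For the chains used to define admissibility, the Euclidean product of tables is a positive multiple of the $L^2(\mu)$ product. Hence $\partial_uF(u_*,0)$ preserves the splitting of tables into constants and $\R^p\otimes\cL$.

Collect the terms of \eqref{eq:lin} by the lag $j-i$. Up to a common positive factor, we obtain $\partial_uF=-H(P)$ on $\R^p\otimes\cL$ and $\partial_RF=N(P)$ on $\cL$, with coefficients independent of $P$. By regularity, the eigenvalues of $H(P)$ have positive real part. For $R\in\cL$,
\[
u_R=u_*+H(P)^{-1}N(P)R+o(\|R\|).
\]
Since $\delta<\infty$, we have $\psi(u_*)=0$. With $c=(1-\g)\nabla\psi(u_*)$, the definition of bias gives \eqref{eq:resp} for $P$ on $\cL$. Both conclusions persist under complexification and under restriction to a subspace invariant under $P$ and $P^*$. \qed

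\section{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

\begin{lemma}\label{lem:loop}
Let $F$ be a $C^1$ vector field on an orthogonal sum $E_1\oplus\dots\oplus E_m$ of Euclidean spaces, each of dimension greater than $2m$. Suppose that $F(u_*)=0$ and that $\mathsf H=-\partial F(u_*)$ is invertible. For each nonempty $J\subset\{1,\dots,m\}$, at least one of the following holds.
\begin{enumerate}
\item[(i)] There are $w_j\ge0$ for $j\in J$, not all zero, with $w_i\mathsf H_{ij}=w_j\mathsf H_{ji}^\top$ for all $i,j\in J$.
\item[(ii)] Every neighborhood of $u_*$ contains a smooth $2\pi$-periodic curve $u(t)$ such that $u_j$ is constant for $j\notin J$, and $u_j'(t)\cdot F_j(u(t))>0$ for all $j\in J$ and all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a,b\in\bigoplus_{j\in J}E_j$, define $G(a,b)\in\R^J$ by
\[
G_j(a,b)=\tfrac12\big(a_j\cdot(\mathsf Hb)_j-b_j\cdot(\mathsf Ha)_j\big).
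\]
By Gordan's theorem, the span of these vectors is orthogonal to a nonzero $w\ge0$, or it contains a vector with all entries positive. The first case is (i).

In the second case, write the positive vector as $\sum_{l=1}^mG(a^l,b^l)$, and put
\[
e(t)=\sum_{l=1}^ml^{-1/2}(a^l\cos lt+b^l\sin lt).
\]
For $j\in J$, the mean over $t$ of $-e_j'\cdot(\mathsf He)_j$ is $\sum_lG_j(a^l,b^l)>0$.

Since $\dim E_j>2m$, we can choose $y_j\in E_j\setminus\{0\}$ orthogonal to all $a^l_j$ and $b^l_j$. If the $y_j$ are small, the inverse function theorem gives $\bar u$ near $u_*$ with $F_j(\bar u)=y_j$ for $j\in J$. Let $\bar{\mathsf H}=-\partial F(\bar u)$. For small $y_j$, the means $\kappa_j$ of $-e_j'\cdot(\bar{\mathsf H}e)_j$ are still positive.

Choose periodic functions $h_j$ with $h_j'=\kappa_j+e_j'\cdot(\bar{\mathsf H}e)_j$. Set $u_j=\bar u_j$ for $j\notin J$, and
\[
u_j(t)=\bar u_j+\rho\,e_j(t)+\rho^2h_j(t)\,y_j/|y_j|^2\qquad(j\in J).
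\]
Then $F_j(u(t))=y_j-\rho(\bar{\mathsf H}e)_j+o(\rho)$ and $e_j'\cdot y_j=0$. It follows that $u_j'\cdot F_j(u)=\rho^2\kappa_j+o(\rho^2)$, uniformly in $t$. A small $\rho$ gives (ii).
\end{proof}

\paragraph{A curve gives a cycle.}
We apply the lemma to $F(\cdot,0)$ on one test chain, with $E_j$ the space of tables of network $j$. In the discrete setting, the test chain is the rotation of $2(k+p)$ states. In the continuous setting, $Q$ is the cyclic permutation matrix, and we assume $d\ge2(k+p)$ as in Theorem~\ref{thm:smooth}. (For smaller $d$, see the last paragraph of this appendix.) In both cases $\dim E_j>2m$.

Suppose that (ii) holds, and let $\phi_j=u_j'\cdot F_j(u)>0$. Define $\theta_j(t)=\int_0^t\sqrt{\phi_j}$, and define network $j$ by $U_j(\theta_j(t))=u_j(t)$. Networks outside $J$ are constant. These networks are $C^2$, and
\[
U_j'(\theta_j)\cdot F_j(u)=\phi_j/\sqrt{\phi_j}=\dot\theta_j .
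\]
So $\theta(t)$ is a cycle. A stable algorithm therefore satisfies (i) for every $J$.

\paragraph{From the test chain to the coefficients.}
On the test chain, $P$ is normal on $\cL$ and has at least $2k+1$ distinct eigenvalues on one circle. The restriction of $\sum_{|j|\le k}\alpha_jz^{[j]}$ to a circle is a trigonometric polynomial of degree at most $k$. If it vanishes at these eigenvalues, it vanishes on the circle. Being harmonic, it then vanishes inside, so all $\alpha_j=0$. Thus the operators $P^{[j]}$, $|j|\le k$, are linearly independent.

Give each output the weight of its network. Then (i) becomes
\begin{equation}\label{eq:wsym}
w_a\,C_j(a,b)=w_b\,C_{-j}(b,a)
\end{equation}
for all $|j|\le k$ and all outputs $a,b$ of networks in $J$. In particular, $C_j(a,b)=0$ when $w_a>0=w_b$.

Start with all networks, and let the first block consist of those with positive weight. Repeat with the remaining networks until none is left. All $C_j$ are then block lower triangular. By \eqref{eq:wsym}, their block diagonal parts $\tilde C_j$ satisfy $W\tilde C_j=\tilde C_{-j}^\top W$ for one positive diagonal matrix $W$.

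Put $D_j=W^{1/2}\tilde C_jW^{-1/2}$. Then $D_{-j}=D_j^\top$, so $D(T)$ is Hermitian. It has the same eigenvalues as $H(T)$, with multiplicity, and these have positive real part. \qed

\paragraph{Scope.}
In the continuous setting, Proposition~\ref{prop:sym} is proved, and is to be read, only under the restriction $d\ge2(k+p)$. This is the only case in which it is used.

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:smooth} and Corollary~\ref{cor:sgd}}\label{app:poles}

For $t\in[-1,1]$, define the $k\times k$ contraction $X_t$ by $X_te_{j+1}=e_j$ for $j<k$ and $X_te_1=it\,e_k$. Its powers up to order $k$ are affine in $t$, and $X_t^k=itI$. For $0<\alpha<1$,
\begin{equation}\label{eq:green}
\big[(I-\alpha X_t)^{-1}\big]_{11}=\frac1{1-i\alpha^kt}.
\end{equation}

\begin{lemma}\label{lem:poles}
Suppose that the conclusions of Lemma~\ref{lem:resp} and Proposition~\ref{prop:sym} hold. Let $T_t=c_0I+c_1X_t$ be admissible for all $t\in[-1,1]$, and suppose that
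\[
(1-\g)\big[(I-\g T_t)^{-1}\big]_{11}=\frac{A}{1-i\Gamma t},\qquad A>0,\quad0<\Gamma\le1.
\]
Then $\delta\ge A(\Gamma/5)^{pk+1}$.
\end{lemma}

\begin{proof}
Let $\nu=pk$. The matrices $H(T_t)$, $N(T_t)$ and $D(T_t)$ are affine in $t$. The last is a $\nu\times\nu$ positive definite matrix for $|t|\le1$. By simultaneous diagonalization,
\[
\Delta(t):=\frac{\det D(T_t)}{\det D(T_0)}=\prod_{j=1}^\nu(1+\lambda_jt),\qquad\lambda_j\in(-1,1).
\]
By Cramer's rule, $f(T_t)_{11}=q(t)/\Delta(t)$ with $\deg q\le\nu$. The polynomial $\Phi(t)=(1-i\Gamma t)q(t)-A\Delta(t)$ has degree at most $\nu+1$. By \eqref{eq:resp}, $|\Phi|\le2^{\nu+1}\delta$ on $[-1,1]$.

At $t_0=-i/\Gamma$ we have $|\Phi(t_0)|=A|\Delta(t_0)|\ge A$, because the $\lambda_j$ are real. Bernstein's growth estimate states that, for real $y$,
\[
|\Phi(iy)|\le\big(|y|+\sqrt{1+y^2}\big)^{\nu+1}\max_{[-1,1]}|\Phi|.
\]
Hence $A\le\big(2(1+\sqrt2)/\Gamma\big)^{\nu+1}\delta\le(5/\Gamma)^{\nu+1}\delta$.
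\end{proof}

In all lower bounds we may assume $\delta<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Consider the chain on $\Z_4\times\{1,\dots,k\}$ that moves from $(x,j)$ to $(x,j+1)$ for $j<k$, and from $(x,k)$ to $(x\pm1,1)$ with probabilities $(1\pm t)/2$. It is irreducible and doubly stochastic.

The functions $e_j(x,j')=i^x\mathbf 1_{j'=j}$ have mean zero, are orthogonal and have equal norms. They span an eigenspace of the shift $x\mapsto x+1$, which commutes with $P$ and $P^*$. On this space $P$ acts as $X_t$, so $X_t$ is admissible. By \eqref{eq:green}, Lemma~\ref{lem:poles} applies with $A=1-\g$ and $\Gamma=\g^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
On $\cL\cong\R^d$, the operator $P$ is $M^\top$. Let $Q^\top$ be the real $2k\times2k$ form of $X_t$, padded with zeros. Its complexification is unitarily equivalent to $X_t\oplus\overline{X_t}\oplus0$. So $\|Q\|\le1$, and $T_t=(1-\eps)I+\eps X_t/2$ is admissible. Since $\g=1/(1+\eps)$,
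\[
(1-\g)(I-\g T_t)^{-1}=\tfrac12(I-X_t/4)^{-1}.
\]
Apply Lemma~\ref{lem:poles} with $A=1/2$ and $\Gamma=4^{-k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Apply Lemma~\ref{lem:loop} on the rotation, with $J=\{1\}$. Alternative (i) would give the conclusion of Proposition~\ref{prop:sym}, and hence $\delta>0$. So there is a curve as in (ii), arbitrarily near $u_*$. We use it as the approximator.

Exactness forces $\nabla\psi(u_*)\ne0$. If the value estimate is constant along the curve, add a small multiple of $\nabla\psi(u_*)\sin\theta$ to the outputs. The estimate becomes nonconstant, and the strict inequality in (ii) persists.

The mean update is now at least some $c_*>0$ for all $\theta$, and the updates are bounded. Thus $\theta_n\ge\theta_0+c_*\sum_{j<n}\tau_j+\mathcal M_n$, where $\mathcal M_n$ is an $L^2$-bounded martingale. Almost surely, $\theta_n\to\infty$ with increments tending to zero. So $\theta_n$ modulo $2\pi$ accumulates at every point, and the value estimates do not converge.
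\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:law}}\label{app:lower}

The factor $\sqrt k$ comes from the following inequality for nonnegative trigonometric polynomials. Put $a=\g^2$ and $\Lambda^2=k^2+k/(1-a)$.

\begin{lemma}\label{lem:harm}
Let $c_j=c_{-j}$ be real, with $\sum_{|j|\le k}c_j\zeta^j\ge0$ for $|\zeta|=1$. Put $E(\zeta)=\sum_{|j|\le k}c_j\g^{|j|}\zeta^j$. Then
\[
|E(\zeta)-E(1)|\le3\kappa\Lambda^2|1-\zeta|^2E(1),
\]
with $\kappa=1$ when $|\zeta|=1$, and $\kappa=\g^{-k}$ when $\zeta=a$.
\end{lemma}

\begin{proof}
By the Fej\'er--Riesz theorem, $c_j=\sum_lb_lb_{l+j}$ for a real sequence $b_l$ supported on $0\le l\le k$. Let $G_l(z)=\sum_{j\ge0}b_{l+j}z^j$, so that $zG_{l+1}(z)=G_l(z)-b_l$. Then
\begin{align*}
G_0(z)G_0(w)+(1-zw)\sum_{l\ge1}G_l(z)G_l(w)&=\sum_{l\ge0}b_l\big(G_l(z)+G_l(w)-b_l\big)\\
&=c_0+\sum_{j\ge1}c_j(z^j+w^j).
\end{align*}
Taking $z=\g\zeta$ and $w=\g/\zeta$ gives $E(\zeta)=\Phi(\zeta)^\top\Phi(1/\zeta)$, where
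\[
\Phi(\zeta)=\big(G_0(\g\zeta),\ \sqrt{1-a}\,G_1(\g\zeta),\ \dots,\ \sqrt{1-a}\,G_k(\g\zeta)\big).
\]
In particular, $|\Phi(1)|^2=E(1)$ and $\sum_{l\ge1}G_l(\g)^2\le E(1)/(1-a)$.

For $y\in\mathbb C^k$, let $\Psi y$ be the vector obtained from $\Phi(1)$ by replacing each $G_l(\g)$ with $\sum_{j=1}^ky_jG_{l+j}(\g)$. Apply the Cauchy--Schwarz inequality to the first coordinate and the triangle inequality to the rest. This gives
\begin{equation}\label{eq:Psi}
|\Psi y|^2\le\|y\|_\infty^2\big(k+(1-a)k^2\big)\sum_{l\ge1}G_l(\g)^2\le\|y\|_\infty^2\Lambda^2E(1).
\end{equation}

Polynomial division gives $G_l(z)-G_l(\g)=(z-\g)\sum_{j\ge1}z^{j-1}G_{l+j}(\g)$. Hence $\Phi(\zeta)-\Phi(1)=\Psi h(\zeta)$, where $h_j(\zeta)=\g^j(\zeta-1)\zeta^{j-1}$. Note that
\[
h_j(\zeta)+h_j(1/\zeta)=\g^j\zeta^{-j}(\zeta-1)(\zeta^{2j-1}-1).
\]
In both cases of the lemma, $|\zeta|\le1$ and $\g^j|\zeta|^{-j}\le\kappa$ for $j\le k$. Therefore
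\[
|h_j(\zeta)|\le|1-\zeta|,\qquad|h_j(1/\zeta)|\le\kappa|1-\zeta|,\qquad|h_j(\zeta)+h_j(1/\zeta)|\le2k\kappa|1-\zeta|^2.
\]
Finally,
\[
E(\zeta)-E(1)=\Phi(1)^\top\Psi\big(h(\zeta)+h(1/\zeta)\big)+\big(\Psi h(\zeta)\big)^\top\Psi h(1/\zeta).
\]
By \eqref{eq:Psi}, its modulus is at most $\kappa(2k\Lambda+\Lambda^2)|1-\zeta|^2E(1)$. The claim follows from $k\le\Lambda$.
\end{proof}

\paragraph{Scalars are admissible.}
Let $|z|<1$. For $n$ large and $\omega=e^{2\pi i/n}$, write $z=\sum_l\alpha_l\omega^l$ with positive $\alpha_l$ summing to one. The random walk on $\Z_n$ with step law $\alpha$ is normal, and $s\mapsto\omega^s$ is a mean-zero eigenfunction with eigenvalue $z$. So $z$ is admissible, and $D(z)$ is positive semidefinite on the closed unit disc.

\paragraph{The denominator.}
Put
\[
\bD(\zeta)=\sum_{|j|\le k}D_j\g^{|j|}\zeta^j,\qquad\bE(\zeta)=\tfrac12\big(\bD(\zeta)+\bD(\zeta)^\top\big).
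\]
On the unit circle, $\bD(\zeta)=D(\g\zeta)$ is positive definite. By the Fej\'er--Riesz theorem, $\det\bD(\zeta)=\phi(\zeta)\phi(1/\zeta)$, where $\phi$ is a real polynomial of degree at most $pk$ with no zero in the closed disc.

The matrix $\bE(\zeta)$ is real and symmetric when $|\zeta|=1$ or $\zeta=a$. Lemma~\ref{lem:harm} applies to $v^\top\bE(\zeta)v$ for every $v\in\R^p$. Write $x^2=k(1-\g)\le1/20$. Then $\Lambda^2(1-a)^2\le2.2x^2$ and $\g^{-k}\le20/19$, so
\begin{equation}\label{eq:E}
\bE(a)\succeq(1-7x^2)\,\bE(1),\qquad\bE(\zeta)\preceq\big|1+\sqrt3\Lambda(1-\zeta)\big|^2\,\bE(1)\quad(|\zeta|=1).
\end{equation}
The second inequality also uses $\operatorname{Re}(1-\zeta)\ge0$.

On the circle, concavity of $\log\det$ gives $|\phi|^2=\det\bD\le\det\bE$. Apply the maximum principle to $\phi(\zeta)/(1+\sqrt3\Lambda(1-\zeta))^p$. With \eqref{eq:E}, this yields
\[
\phi(a)^2\le(1+2.6x)^{2p}\det\bE(1).
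\]
Adding a real skew matrix to a positive definite matrix does not decrease its determinant. Hence
\[
\phi(a)\phi(1/a)=\det\bD(a)\ge\det\bE(a)\ge(1-7x^2)^p\det\bE(1).
\]
The function $b(\zeta)=\zeta^{pk}\phi(1/\zeta)/\phi(\zeta)$ is analytic on the closed disc and has modulus one on the circle. Since $a^k\ge(1-x^2)^2$, the last two displays give
\begin{equation}\label{eq:b}
b(a)\ge\left[\frac{(1-x^2)^2(1-7x^2)}{(1+2.6x)^2}\right]^p\ge e^{-p(11x^2+5.2x)}\ge e^{-8px}.
\end{equation}

\paragraph{The test function.}
By Cramer's rule, $f(\g/\zeta)=q(\zeta)/\big(\phi(\zeta)\phi(1/\zeta)\big)$ on the circle, where $q$ is a Laurent polynomial with exponents in $[-pk,pk]$. So $f(\g/\zeta)b(\zeta)=\zeta^{pk}q(\zeta)/\phi(\zeta)^2$ extends analytically to the disc.

Let $\chi(\zeta)=\zeta b(\zeta)/(1-a\zeta)^2$, and let $\oint$ denote the average over the circle. By Cauchy's formula,
\[
\oint f(\g/\zeta)\chi(\zeta)=0,\qquad\oint\frac{\chi(\zeta)}{1-a/\zeta}=\frac{a\,b(a)}{(1-a^2)^2},\qquad\oint|\chi|=\frac1{1-a^2}.
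\]
By \eqref{eq:resp}, $|f(\g/\zeta)-(1-\g)/(1-a/\zeta)|\le\delta$ on the circle. Together with \eqref{eq:b} and $\g\ge19/20$, this gives
\[
\delta\ge\frac{(1-\g)\,a\,b(a)}{1-a^2}\ge\frac{\g^2}4\,b(a)\ge\frac15e^{-8px}.\tag*{\qed}
\]

\section{Proof of the upper bound in Theorem~\ref{thm:law}}\label{app:upper}

Here $\mu$ is arbitrary and adjoints are taken in $L^2(\mu)$. Split $I-\Gamma P^k=S+K$ into its symmetric and skew parts, and put $R_k=\sum_{i<k}\g^iP^iR$. Then
\[
(S+K)V=R_k,\qquad S\succeq(1-\Gamma)I,\qquad\|K\|\le1,\qquad\|R_k\|\le\frac{1-\Gamma}{1-\g}\|R\|.
\]
The expected loss of Algorithm~\ref{alg:upper} is
\[
\sum_{j=1}^p\frac{\eta^j}2\langle u_j,Su_j\rangle-\eta\langle u_1,R_k\rangle-\sum_{j=2}^p\eta^j\langle u_j,Ku_{j-1}\rangle.
\]
In the variables $\eta^{j/2}u_j$, its Hessian is $\mathrm{diag}(S,\dots,S)+O(\sqrt\eta)$, uniformly over chains. So the algorithm is regular for small $\eta$, with $u_*=0$. It is stable because it is a gradient method.

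The minimizer solves $Su_j=Ku_{j-1}-\eta Ku_{j+1}$, where $Ku_0$ stands for $R_k$ and $u_{p+1}=0$. With $Y=S^{-1}K$, this gives $u_j=Y^{j-1}S^{-1}R_k+O(\eta\|R\|)$, with a constant depending only on $p,k,\g$. Since $S^{-1}R_k=(I+Y)V$,
\[
\sum_j\omega_ju_j=V-\pi(Y)V+O(\eta\|R\|).
\]

The operator $Y$ is skew-adjoint for the inner product $\langle\cdot,S\,\cdot\rangle$. For a complex unit vector $\varphi$, let $w=\langle\varphi,P^k\varphi\rangle$, so that $|w|\le1$. By the Cauchy--Schwarz inequality,
\[
\frac{|\langle\varphi,K\varphi\rangle|}{\langle\varphi,S\varphi\rangle}=\frac{\Gamma|\operatorname{Im}w|}{1-\Gamma\operatorname{Re}w}\le\frac\Gamma{\sqrt{1-\Gamma^2}}=\frac1{\sinh\lambda}.
\]
Thus the eigenvalues of $iY\sinh\lambda$ lie in $[-1,1]$. As $|\mathrm{Ch}_p(-i\sinh\lambda)|\ge\sinh(p\lambda)$, the operator $\pi(Y)$ has $S$-norm at most $1/\sinh(p\lambda)$.

Moreover, $\langle V,SV\rangle=\langle V,R_k\rangle\le(1-\Gamma)\|R\|^2/(1-\g)^2$. Using $S\succeq(1-\Gamma)I$ once more,
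\[
(1-\g)\|\pi(Y)V\|\le\|R\|/\sinh(p\lambda).
\]
The choice $\psi=0$ has bias $1$. In either case,
\[
\delta\le\min\{1,1/\sinh(p\lambda)\}+O(\eta)\le(1+\sqrt2)\,e^{-p\lambda}+O(\eta),
\]
which is at most $3e^{-p\lambda}$ for small $\eta$. Finally, $\lambda\ge\tanh\lambda=\sqrt{1-\g^{2k}}\ge\sqrt{k(1-\g)}$ when $k(1-\g)\le1/20$. \qed

\end{document}
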